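\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ve}{\varepsilon}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{ass}{Assumption}

\begin{document}

\title{Unequal stepsizes in the block forward-backward dynamical system with convex nonsmooth terms: a cubic law and its optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bo\c t and Kanzler associated with the objective $f(x)+g(y)+H(x,y)$ a forward-backward dynamical system with two rates of implicitness and two stepsizes, $1/(\gamma_1L)$ and $1/(\gamma_2L)$. Their convergence theory requires both stepsizes to be small. For convex $f,g$ and a possibly nonconvex $H$ with $L$-Lipschitz gradient, we determine the stepsizes that guarantee convergence of bounded trajectories under the Kurdyka-\L ojasiewicz property. The description covers all rates of implicitness and is sharp up to an absolute constant factor. For the continuous-time version of PALM the boundary is $\gamma_1\gamma_2(1+\gamma_1)^2\asymp1$, so the second stepsize may grow like the inverse cube of a small first one, and no faster. The lower bounds are periodic trajectories of coercive semi-algebraic problems. If $L$ bounds only the four partial Lipschitz constants, the constant in this law tends to $1/4$ both as $\gamma_1\to0$ and as $\gamma_1\to\infty$. The law is a nonlinear effect: for convex quadratic $H$ the same system has the exact boundary $\sqrt{\gamma_1}+\sqrt{\gamma_2}=1$.
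\end{abstract}

\noindent\textbf{AMS subject classification.} 34C25, 34G25, 37N40, 90C26

\section{Introduction}

The subject of this paper is a dynamical approach to the problem
\begin{equation}\label{p}
\min_{(x,y)\in\R^n\times\R^m}\Psi(x,y):=f(x)+g(y)+H(x,y),
\end{equation}
whose data satisfy the following standing assumption.

\begin{ass}\label{A}
\begin{itemize}
\item $f:\R^n\to\R\cup\{+\infty\}$ and $g:\R^m\to\R\cup\{+\infty\}$ are proper, convex and lower semicontinuous;
\item $H\in C^1(\R^n\times\R^m)$ is \emph{blockwise $L$-smooth}: each of $\nabla_xH$ and $\nabla_yH$ is $L$-Lipschitz in $x$ for fixed $y$, and $L$-Lipschitz in $y$ for fixed $x$.
\end{itemize}
\end{ass}

We call $H$ \emph{$L$-smooth} if its full gradient is $L$-Lipschitz. An $L$-smooth function is blockwise $L$-smooth, and a blockwise $L$-smooth function is $2L$-smooth. For $L$-smooth $H$, Bo\c t and Kanzler \cite{BK} introduced the system
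\begin{equation}\label{sys}
\begin{cases}
\dot x+x=\prox_{\frac1{\gamma_1L}f}\Big(x-\frac1{\gamma_1L}\nabla_xH(x,y+a\dot y)\Big),\\[1ex]
\dot y+y=\prox_{\frac1{\gamma_2L}g}\Big(y-\frac1{\gamma_2L}\nabla_yH(x+b\dot x,y)\Big),
\end{cases}
\qquad a:=1-\mu,\quad b:=1-\lambda,
\end{equation}
where $\gamma_1,\gamma_2>0$ and $\lambda,\mu\in[0,1]$ are the rates of implicitness. For $(a,b)=(0,1)$, Euler's method with unit time step turns \eqref{sys} into the PALM algorithm of Bolte, Sabach and Teboulle \cite{BST}. We refer to this case as the \emph{PALM flow}.

In \cite{BK}, existence and uniqueness are proved for $\mu=1$ and convex $f,g$. Bounded trajectories are shown to converge, with rates, under a Kurdyka-\L ojasiewicz (KL) hypothesis and a lower bound on $\min\{\gamma_1,\gamma_2\}$. With the constants provided by the existence theorem, this bound forces both stepsizes below $1/(7L)$. The experiments in \cite{BK} show periodic behaviour for some larger stepsizes. We ask how far the condition can be relaxed, and in particular how much a short step in one block can compensate for a long step in the other.

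The answer is expressed by the quantity
\begin{equation}\label{Theta}
\Theta:=ab+\frac{b^4}{(b+\gamma_1)^2}+\frac{a^4}{(a+\gamma_2)^2}.
\end{equation}
Under Assumption \ref{A}, if $\gamma_1\gamma_2>8\Theta$, then \eqref{sys} is well posed, and its bounded trajectories converge whenever $\Psi$ is a KL function. If $\gamma_1\gamma_2<c_0\Theta$, where $c_0>0$ is an absolute constant, then some coercive semi-algebraic problem with $L$-smooth $H$ has a nonconstant periodic trajectory (Theorem \ref{main}).

For the PALM flow the two blocks thus play very different roles. A short second step of size $\tau/L$ permits a first step of order $\tau^{-1}/L$. A short first step of size $\tau/L$ permits a second step of order $\tau^{-3}/L$. For instance, a first stepsize $1/(10L)$ may be combined with any second stepsize below $3560/L$. Over blockwise $L$-smooth couplings we find the exact leading constant at both ends, and the periodic orbits that match the cubic law are attracting (Theorem \ref{const}). For quadratic $H$, in contrast, a first stepsize below $1/L$ permits every second stepsize (Theorem \ref{quad}). All these statements concern continuous time. They do not assert convergence of the PALM algorithm for such stepsizes.

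For $a=b=0$, \eqref{sys} is a proximal gradient flow. Bo\c t and Csetnek \cite{BC} proved its convergence under the KL property for small stepsizes. Gokhale, Davydov and Bullo \cite{GDB}, extending a result of Bolte \cite{B} on projected gradient flows, showed that the objective decreases along it for every stepsize. Their argument adapts to \eqref{sys} and gives the product condition \eqref{P} below. To pass from that condition to the cubic law, we apply the regularization of \cite{BK,BC} to one block only, with a weight determined by $b-a$. For quadratic $H$, a corrected form of this functional combines $\Psi$ with a partial forward-backward envelope (see \cite{TSP,HJ}). The idea of prescribing a rotating orbit and then interpolating an objective along it was used for the heavy-ball method by Goujaud, Taylor and Dieuleveut \cite{GTD}. One of our constructions also follows \cite{ALM2} in viewing a Lipschitz map as the normal derivative of a smooth function.

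Section \ref{s2} collects definitions and tools. Section \ref{s3} treats existence and uniqueness for all rates of implicitness, and Section \ref{s4} proves the sufficient conditions for convergence. Section \ref{s5} constructs the periodic trajectories and derives the two main theorems. Section \ref{s6} deals with quadratic couplings and returns to an experiment of \cite{BK}.

\section{Preliminaries}\label{s2}

Dividing $f$, $g$ and $H$ by $L$ leaves \eqref{sys} unchanged, so \emph{we take $L=1$ in all proofs}. The system and $\Theta$ are invariant under the exchange of $(x,f,\gamma_1,a)$ with $(y,g,\gamma_2,b)$. We write $z=(x,y)$ and $\partial\Psi(z)=\nabla H(z)+\partial f(x)\times\partial g(y)$, and we call $z$ critical if $0\in\partial\Psi(z)$.

A \emph{trajectory} is a strong global solution in the sense of \cite{BK}. That is, $z:[0,+\infty)\to\R^n\times\R^m$ satisfies \eqref{sys} almost everywhere, and $z$, $f(x+\dot x)$ and $g(y+\dot y)$ are locally absolutely continuous.

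\begin{Def}
The function $\Psi$ has the \emph{KL property} at $\bar z\in\dom\partial\Psi$ if there are $s_0>0$ and a continuous concave $\varphi:[0,s_0)\to\R$, with $\varphi(0)=0$ and a positive continuous derivative on $(0,s_0)$, such that
\begin{equation}\label{KL}
\varphi'\big(\Psi(z)-\Psi(\bar z)\big)\dist(0,\partial\Psi(z))\ge1
\end{equation}
for all $z$ near $\bar z$ with $0<\Psi(z)-\Psi(\bar z)<s_0$. If $\varphi(s)=Cs^{1-\theta}$ is possible, $\theta$ is a \emph{\L ojasiewicz exponent} at $\bar z$. A \emph{KL function} has the KL property at every point of $\dom\partial\Psi$.
\end{Def}

Proper lower semicontinuous semi-algebraic functions are KL functions. If a KL function is constant on a compact set of critical points, then \eqref{KL} holds near that set with a single $\varphi$. Both facts can be found in \cite{BST}.

\begin{Def}
The parameters $(a,b,\gamma_1,\gamma_2)$ are \emph{admissible} if, in all dimensions and for all data satisfying Assumption \ref{A} for which $\Psi$ is a KL function, every bounded trajectory converges to a critical point. A \emph{periodic example} for these parameters consists of semi-algebraic data satisfying Assumption \ref{A}, with $f,g\ge0$ and $H$ coercive, for which \eqref{sys} has a nonconstant periodic trajectory.
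\end{Def}

A periodic example rules out admissibility. The first of our three tools is the classical chain rule for convex functions.

\begin{lemma}\label{chain}
Let $h$ be proper and convex. Let $u$ be a locally Lipschitz curve and $\xi$ a continuous curve with $\xi(t)\in\partial h(u(t))$ for all $t\ge0$. Then $h\circ u$ is locally Lipschitz, with derivative $\ip\xi{\dot u}$ almost everywhere. It is bounded if $u$ and $\xi$ are bounded.
\end{lemma}

\begin{proof}
All claims follow from $\ip{\xi(s)}{u(t)-u(s)}\le h(u(t))-h(u(s))\le\ip{\xi(t)}{u(t)-u(s)}$.
\end{proof}

\begin{lemma}\label{ext}
Let $K\subset\R^N$ be nonempty, compact and semi-algebraic. Let $h:K\to\R$ and $V:K\to\R^N$ be continuous and semi-algebraic, and suppose that for all $z,z'\in K$
\begin{equation}\label{W}
\big|4h(z')-4h(z)-2\ip{V(z)+V(z')}{z'-z}\big|+\|V(z)-V(z')\|^2\le\|z-z'\|^2 .
\end{equation}
Then there is a coercive, semi-algebraic, $1$-smooth $H:\R^N\to\R$ with $H=h$ and $\nabla H=V$ on $K$.
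\end{lemma}

\begin{proof}
We use the extension theorem of Wells and Le Gruyer \cite{We,LG} in the explicit form of \cite{ALM}. It states that, under \eqref{W}, a $1$-smooth function with these values and gradients is given by $H=\operatorname{conv}(\tilde h)-\frac12\|\cdot\|^2$. Here $\operatorname{conv}$ denotes the convex envelope and
\[
\tilde h(z)=\inf_{z'\in K}\Big\{h(z')+\ip{V(z')}{z-z'}+\tfrac12\|z-z'\|^2\Big\}+\tfrac12\|z\|^2 .
\]
The theorems of Carath\'eodory and Tarski-Seidenberg show that $H$ is semi-algebraic. By compactness, $\tilde h\ge\frac34\|\cdot\|^2-C$ for some $C$. Hence $H\ge\frac14\|\cdot\|^2-C$.
\end{proof}

\begin{lemma}\label{cut}
Let $\delta,\varrho>0$. There is a radial, compactly supported, semi-algebraic $C^2$ function $\chi:\R^N\to[0,1]$, equal to $1$ on the ball of radius $\varrho$ about the origin, such that every quadratic form $S$ satisfies
\[
\|\nabla^2(\chi S)-\chi\nabla^2S\|\le\delta\|\nabla^2S\|\quad\text{on }\R^N.
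\]
\end{lemma}

\begin{proof}
Fix a piecewise polynomial $C^2$ function $\chi_0$ with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\chi(z)=\chi_0((\|z\|/\varrho)^{1/j})$ for a large integer $j$. Then $\|z\|\|\nabla\chi(z)\|+\|z\|^2\|\nabla^2\chi(z)\|=O(1/j)$ uniformly in $z$, and the product rule gives the claim.
\end{proof}

\section{Existence and uniqueness of trajectories}\label{s3}

\begin{theorem}\label{exist}
Let Assumption \ref{A} hold and let $\gamma_1\gamma_2>ab$. Then \eqref{sys} is equivalent to $\dot z=\Gamma(z)$ for a globally Lipschitz map $\Gamma$ whose zeros are the critical points of $\Psi$. Exactly one trajectory starts from each point, and it has a locally Lipschitz derivative.
\end{theorem}

\begin{proof}
With $(p,q)=\dot z$, the system reads $p=T_1(z,q)$, $q=T_2(z,p)$. Since proximal maps are nonexpansive, $T_1$ is $(a/\gamma_1)$-Lipschitz in $q$, $T_2$ is $(b/\gamma_2)$-Lipschitz in $p$, and both are uniformly Lipschitz in $z$. So $p\mapsto T_1(z,T_2(z,p))$ is a uniform contraction, and its fixed point is a Lipschitz function of $z$. This defines $\Gamma$. Setting $p=q=0$ identifies its zeros, and the Picard-Lindel\"of theorem gives a unique global solution. Along this solution, for all $t\ge0$,
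\begin{equation}\label{xi}
\begin{aligned}
\xi&:=-\gamma_1p-\nabla_xH(x,y+aq)\in\partial f(x+p),\\
\eta&:=-\gamma_2q-\nabla_yH(x+bp,y)\in\partial g(y+q).
\end{aligned}
\end{equation}
By Lemma \ref{chain}, $f(x+p)$ and $g(y+q)$ are locally Lipschitz in $t$.
\end{proof}

Below this threshold, both uniqueness and convergence fail.

\begin{example}\label{chatter}
Let $\gamma_1\gamma_2<ab$. Choose $\alpha=(\alpha_1,\alpha_2)$ with positive entries and $\gamma_1/a<\alpha_2/\alpha_1<b/\gamma_2$. Let $f$ and $g$ be the indicator functions of $[-\alpha_1,\alpha_1]$ and $[-\alpha_2,\alpha_2]$. On the product of these intervals, $-xy$ and its gradient satisfy \eqref{W}. Let $H$ be the extension given by Lemma \ref{ext}.

For $z$ near $0$ and $\dot z=\pm\alpha-z$, the arguments of the proximal maps in \eqref{sys} are close to $\pm a\alpha_2/\gamma_1$ and $\pm b\alpha_1/\gamma_2$. They are therefore projected onto $\pm\alpha_1$ and $\pm\alpha_2$, so both velocities solve \eqref{sys}. Alternating between them gives a trajectory that moves periodically between $-\ve\alpha$ and $\ve\alpha$, for any small $\ve>0$. This is a periodic example with $1$-smooth $H$.
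\end{example}

\section{Asymptotic analysis}\label{s4}

In this section Assumption \ref{A} holds and $\gamma_1\gamma_2>ab$. Given a trajectory, we keep the notation \eqref{xi} and write
\[
(p,q)=\dot z,\qquad P=\|p\|,\qquad Q=\|q\|,\qquad w=(u,v)=z+\dot z .
\]

\subsection{Two preparatory results}

The first result adapts the usual KL argument \cite{BST,BK} so that the KL property is needed for $\Psi$ alone.

\begin{lemma}\label{crit}
Let $z$ be a bounded trajectory. Suppose that there are a locally Lipschitz function $E$ and a continuous function $D\ge0$ on $[0,+\infty)$, and constants $c,C>0$, such that
\begin{equation}\label{ED}
\dot E\le-D-c\|\dot z\|^2\ \text{ a.e.},\qquad |E-\Psi(w)-D|\le C\|\dot z\|^2 .
\end{equation}
Then the following statements hold.
\begin{enumerate}
\item[(a)] $\dot z\in L^2$, $\dot z(t)\to0$, and all limit points of $z$ are critical.
\item[(b)] If $\Psi$ is a KL function, then $\dot z\in L^1$ and $z$ converges to a critical point $\bar z$.
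\item[(c)] If, in addition, $\Psi$ has \L ojasiewicz exponent $\theta\in[\frac12,1)$ at $\bar z$, then $\|z(t)-\bar z\|$ decays exponentially for $\theta=\frac12$, and is $O(t^{-(1-\theta)/(2\theta-1)})$ for $\theta>\frac12$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\Gamma$ is Lipschitz, $\dot z$, $w$, $\xi$ and $\eta$ are bounded and globally Lipschitz in $t$. By Lemma \ref{chain}, so is $\Psi(w)$. Thus $E$ is bounded below and decreases to a limit $E_\infty$. It follows that $\dot z\in L^2$ and $D\in L^1$, and uniform continuity gives $\dot z\to0$.

Now $\Psi(w)+D\to E_\infty$, so $D$ is uniformly continuous as well. Hence $D\to0$ and $\Psi(w)\to E_\infty$. The map $\Gamma$ vanishes on the compact set $\Omega$ of limit points of $z$, so these points are critical.

(b) Let $z(t_j)\to\bar z\in\Omega$. Lower semicontinuity and $f(u)\le f(\bar x)+\ip\xi{u-\bar x}$ give $f(u(t_j))\to f(\bar x)$, and likewise for $g$. So $\Psi=E_\infty$ on $\Omega$. Consequently \eqref{KL} holds at $w(t)$, with a single $\varphi$, for all large $t$ with $\Psi(w(t))>E_\infty$.

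Put $r=E-E_\infty$ and $N=(D+\|\dot z\|^2)^{1/2}$. Note that $(\xi,\eta)+\nabla H(w)\in\partial\Psi(w)$. After adjusting $c$ and $C$, we have
\[
\dot r\le-cN^2,\qquad r\le\Psi(w)-E_\infty+CN^2,\qquad \dist(0,\partial\Psi(w))\le CN .
\]
If $r$ vanishes at some time, $z$ is constant from then on. Otherwise, at each large time either $r\le2CN^2$ or $\Psi(w)-E_\infty\ge r/2>0$. In the second case, \eqref{KL} and the concavity of $\varphi$ give $CN\varphi'(r/2)\ge1$. In both cases
\[
\psi'(r)N\ge1,\qquad\text{where }\psi(s):=2C\varphi(s/2)+2\sqrt{2Cs}.
\]
Therefore $\frac{d}{dt}\psi(r)\le-cN$, and $\int_t^\infty\|\dot z\|\le\psi(r(t))/c$ for large $t$.

(c) Repeat the argument with $\varphi(s)=C's^{1-\theta}$. It gives $\dot r\le-c'r^{2\theta}$ for large $t$ and $\|z-\bar z\|=O(r^{1-\theta})$. Integration yields the rates.
\end{proof}

The starting point need not lie in $\dom\Psi$. We therefore replace $f(x)$ and $g(y)$ by time averages of $f(u)$ and $g(v)$.

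\begin{lemma}\label{avg}
For every bounded trajectory there are $C^1$ functions $F_1,F_2$ such that
\[
D_1:=F_1-f(u)+\ip\xi p\ge0,\qquad D_2:=F_2-g(v)+\ip\eta q\ge0,
\]
and $\dot F_1=\ip\xi p-D_1$, $\dot F_2=\ip\eta q-D_2$.
\end{lemma}

\begin{proof}
The affine functions $\ell_s=f(u(s))+\ip{\xi(s)}{\cdot-u(s)}$, $s\ge0$, lie below $f$. Their values at $x(0)$ are bounded, by Lemma \ref{chain}. Solve $\dot F_1=f(u)-F_1$ with $F_1(0)\ge\sup_s\ell_s(x(0))$. Since $\dot x=u-x$, for fixed $s$ we have
\[
\frac{d}{dt}\big(F_1-\ell_s(x)\big)=f(u)-\ell_s(u)-\big(F_1-\ell_s(x)\big)\ge-\big(F_1-\ell_s(x)\big).
\]
So $F_1(t)\ge\ell_s(x(t))$ for all $s,t$. Taking $s=t$ gives $D_1\ge0$. The second block is treated in the same way.
\end{proof}

\subsection{A family of Lyapunov functionals}

Let $p_0$ be the velocity that the first block would have for $a=0$:
\[
u_0:=\prox_{f/\gamma_1}\big(x-\nabla_xH(z)/\gamma_1\big),\qquad p_0:=u_0-x,\qquad \xi_0:=-\gamma_1p_0-\nabla_xH(z)\in\partial f(u_0).
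\]
Put $e:=\nabla_xH(x,y+aq)-\nabla_xH(z)$. Blockwise smoothness and nonexpansiveness give
\begin{equation}\label{basic}
\|e\|\le aQ,\qquad \|p-p_0\|\le\frac{aQ}{\gamma_1},\qquad \|\dot u_0\|\le P+\frac{P+Q}{\gamma_1}\ \text{ a.e.}
\end{equation}
For a real number $\kappa\le1$ we define $X:=x+\kappa p_0$, $D:=(1-\kappa)D_1+D_2$ and
\begin{equation}\label{E}
E_\kappa:=H(X,y)+\kappa f(u_0)+\frac{\kappa\gamma_1}2\|p_0\|^2+(1-\kappa)F_1+F_2 .
\end{equation}

\begin{lemma}\label{lyap}
Along a bounded trajectory, $E_\kappa$ is locally Lipschitz, $E_\kappa=\Psi(w)+D+O(\|\dot z\|^2)$, and almost everywhere
\begin{equation}\label{id}
\begin{aligned}
\dot E_\kappa+D={}&-\gamma_1P^2-\gamma_2Q^2+\ip{\kappa\gamma_1(p-p_0)-(1-\kappa)e}{p}\\
&+\ip{\nabla_yH(X,y)-\nabla_yH(x+bp,y)}{q}+\ip{\nabla_xH(X,y)-\nabla_xH(z)}{\dot X}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Lemmas \ref{chain} and \ref{avg} show that $E_\kappa$ is locally Lipschitz and that
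\begin{align*}
\dot E_\kappa+D={}&\ip{\nabla_xH(X,y)}{\dot X}+\ip{\nabla_yH(X,y)+\eta}{q}\\
&+\kappa\ip{\xi_0+\gamma_1p_0}{\dot u_0}-\kappa\gamma_1\ip{p_0}p+(1-\kappa)\ip\xi p .
\end{align*}
Substitute $\xi_0+\gamma_1p_0=-\nabla_xH(z)$, $\xi=-\gamma_1p-\nabla_xH(z)-e$ and the definition of $\eta$. Since $\dot X=\kappa\dot u_0+(1-\kappa)p$, we obtain \eqref{id}. Next,
\[
E_\kappa-\Psi(w)-D=H(X,y)-H(w)+\kappa\big(f(u_0)-f(u)\big)+\frac{\kappa\gamma_1}2\|p_0\|^2-(1-\kappa)\ip\xi p-\ip\eta q .
\]
The difference $f(u_0)-f(u)$ lies between $\ip\xi{p_0-p}$ and $\ip{\xi_0}{p_0-p}$. Each of $p_0$, $\xi+\nabla_xH(z)$, $\xi_0+\nabla_xH(z)$ and $\eta+\nabla_yH(z)$ is $O(\|\dot z\|)$. When $H$ is expanded at $z$, the first-order terms therefore cancel, and the remainder is $O(\|\dot z\|^2)$.
\end{proof}

\subsection{Global convergence and rates}

\begin{theorem}\label{conv}
Let Assumption \ref{A} hold. Suppose that either
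\begin{equation}\label{P}
4\gamma_1\gamma_2>(a+b)^2,
\end{equation}
or $k:=b-a\ge0$ and, with $\nu:=k/\gamma_1$,
\begin{equation}\label{Cc}
\nu+\nu^2<1,\qquad \gamma_1\gamma_2>ak(1+\nu)+\frac{\big(\nu k+a(2+\nu+\nu^2)\big)^2}{4(1-\nu-\nu^2)} .
\end{equation}
Then $\gamma_1\gamma_2>ab$, and statements (a)--(c) of Lemma \ref{crit} hold for every bounded trajectory.
\end{theorem}

\begin{proof}
We have $(a+b)^2\ge4ab$, and the lower bound for $\gamma_1\gamma_2$ in \eqref{Cc} is at least $ak+a^2=ab$. So $\gamma_1\gamma_2>ab$ in both cases.

Let $0\le\kappa\le b$. We estimate the three inner products in \eqref{id} by means of \eqref{basic} and obtain
\begin{align*}
\dot E_\kappa+D\le{}&-\gamma_1P^2-\gamma_2Q^2+aPQ+\Big((b-\kappa)P+\frac{\kappa aQ}{\gamma_1}\Big)Q\\
&+\kappa\Big(P+\frac{aQ}{\gamma_1}\Big)\Big(P+\frac{\kappa(P+Q)}{\gamma_1}\Big).
\end{align*}
For $\kappa=0$ the right-hand side is $-\gamma_1P^2+(a+b)PQ-\gamma_2Q^2$, which is negative definite under \eqref{P}. For $\kappa=k$ it equals, with $S=Q/\gamma_1$,
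\[
-\gamma_1\Big[(1-\nu-\nu^2)P^2-\big(\nu k+a(2+\nu+\nu^2)\big)PS+\big(\gamma_1\gamma_2-ak(1+\nu)\big)S^2\Big],
\]
which is negative definite under \eqref{Cc}. In both cases \eqref{ED} holds.
\end{proof}

\begin{remark}
For $\mu=1$, condition \eqref{Cc} is the cubic inequality
\begin{equation}\label{cubic}
4\gamma_1\gamma_2\,(\gamma_1^2-b\gamma_1-b^2)>b^4 .
\end{equation}
In this case the choice $\kappa=b$ makes the first two inner products in \eqref{id} vanish. The coefficient of $PQ$ drops from $b$ to $b^2/\gamma_1$, which accounts for the two additional powers of $\gamma_1$.
\end{remark}

\begin{remark}
In Theorem \ref{conv}, boundedness is automatic if $\Psi$ is coercive and $z(0)\in\dom\Psi$. Indeed, take $F_1(0)=f(x(0))$ and $F_2(0)=g(y(0))$. The proof of Lemma \ref{avg} then needs no boundedness and applies to every affine minorant, so $F_1\ge f(x)$ and $F_2\ge g(y)$. By convexity, the nonincreasing function $E_\kappa$ dominates $\Psi(X,y)+\frac{\kappa\gamma_1}2\|p_0\|^2$. This bounds $X$, $y$ and $x=X-\kappa p_0$.
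\end{remark}

\section{Periodic trajectories}\label{s5}

Both constructions of this section have $f=g=0$, so that \eqref{sys} becomes
\begin{equation}\label{smooth}
\gamma_1\dot x=-\nabla_xH(x,y+a\dot y),\qquad \gamma_2\dot y=-\nabla_yH(x+b\dot x,y).
\end{equation}
If $z(t)$ solves \eqref{smooth} with parameters $(a/b,1,\gamma_1/b,\gamma_2/b)$, then $z(t/b)$ solves it with parameters $(a,b,\gamma_1,\gamma_2)$. This rescaling preserves $\gamma_1\gamma_2/\Theta$. When $b>0$ and $a\le b$, we may therefore assume $b=1$. We identify $\R^2$ with $\C$, where $\ip\zeta{\zeta'}=\re(\zeta\bar\zeta')$.

\subsection{A long first step}

In the first example $x$ winds rapidly around a thin tube. The point $x+\dot x$ stays at distance almost $1$ from the tube, which leaves room for $\nabla_yH$ to reverse its direction between the two points.

\begin{theorem}\label{long}
For every $\ve\in(0,1)$ there is $\gamma_*(\ve)>0$ with the following property. If $b=1$, $a\in[0,1]$, $\gamma_1\le\gamma_*(\ve)$ and $4\gamma_1\gamma_2\le1-\ve$, then there is a periodic example on $\R^4\times\R^2$ with $f=g=0$ and $1$-smooth $H$.
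\end{theorem}

\begin{proof}
Fix an integer $j$ so large that $\sigma:=1+j^{-2}$ satisfies
\[
\ell:=\tfrac12+\tfrac12(1-\ve)\sigma<1-1/j .
\]
The constants in the $O$-terms below depend only on $j$. Let $e(t)=\exp(it/j)$ and
\[
x=\big(e,\ j^{-1}e^{j^2}\big),\qquad y=-2ij\gamma_1\sigma e,\qquad X=x+\dot x=\big((1+i/j)e,\ (j^{-1}+i)e^{j^2}\big),
\]
where $e^{j^2}$ is the $j^2$-th power of $e(t)$. Then $\|\dot x\|^2=\sigma$ and $\dot y=2\gamma_1\sigma e$, and $\|\dot X\|\ge1$ is constant. Along two closed curves $Z_0,Z_1$ we prescribe the value $0$ and the gradients $V_0,V_1$:
\begin{align*}
Z_0&=(x,\ y+a\dot y),& V_0&=\big(-\gamma_1\dot x,\ \tfrac12e\big),\\
Z_1&=(X,\ y),& V_1&=\Big(\frac{\gamma_2|\dot y|^2}{\|\dot X\|^2}\dot X,\ -\gamma_2\dot y\Big).
\end{align*}
Any $H$ with these gradients makes $(x,y)$ a solution of \eqref{smooth}. The two curves are simple and disjoint, and all data are polynomial functions of the point $e(t)$ of the unit circle. By Lemma \ref{ext}, it suffices to prove
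\begin{equation}\label{W0}
2|\ip{V+V'}{Z'-Z}|+\|V-V'\|^2\le\|Z-Z'\|^2
\end{equation}
for any two of the prescribed pairs $(Z,V)$ and $(Z',V')$.

Direct computation gives $\ip{V_0}{\dot Z_0}=\ip{V_1}{\dot Z_1}=0$. The $x$-components of $V_0,V_1$ and the $y$-components of $Z_0,Z_1$ are $O(\gamma_1)$, together with their first two derivatives. The other components and their first two derivatives are $O(1)$. Finally, $\gamma_2\dot y=2\gamma_1\gamma_2\sigma e$ has modulus at most $\ell-\frac12<\frac12$.

Suppose first that $Z$ and $Z'$ lie on different curves. Comparing the moduli of their second complex coordinates gives $\|Z-Z'\|\ge1-1/j$. The left-hand side of \eqref{W0} is at most $\ell^2+O(\gamma_1)$. So \eqref{W0} holds for small $\gamma_1$.

Now let $Z=Z_k(t)$ and $Z'=Z_k(t')$ with $k\in\{0,1\}$ and $|t-t'|\le\pi j$. Put $d=|e(t)-e(t')|$. Then
\[
|t-t'|=O(d),\qquad \|Z-Z'\|\ge d,\qquad \|V-V'\|\le\big(\tfrac12+O(\gamma_1)\big)d .
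\]
The function $s\mapsto\ip{V_k(t)}{Z_k(s)-Z_k(t)}$ vanishes at $s=t$ together with its derivative, and its second derivative is $O(\gamma_1)$. Using this also with $t$ and $t'$ exchanged, we get $\ip{V+V'}{Z'-Z}=O(\gamma_1)d^2$. Again \eqref{W0} holds for small $\gamma_1$.
\end{proof}

\subsection{A short first step}

In the second example $y$ runs along a large circle, and $H(\cdot,y)$ is a saddle whose axes turn with $y$. Along this motion the estimate that led to \eqref{cubic} is asymptotically an equality.

\begin{theorem}\label{short}
Let $\delta,r,s\in(0,1]$ and $b=1$, and suppose that
\begin{equation}\label{rs}
4\gamma_2(1+\gamma_1)^3\le r^2s^2,\qquad 4a(1+\gamma_1)^2\le s^2 .
\end{equation}
Then there is a coercive semi-algebraic $H\in C^2(\R^2\times\R^2)$ for which \eqref{smooth} has a nonconstant periodic solution and
\begin{equation}\label{blocks}
\|\nabla^2_{xx}H\|\le s+\Delta,\qquad\|\nabla^2_{xy}H\|\le r+\Delta,\qquad\|\nabla^2_{yy}H\|\le\Delta .
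\end{equation}
Here $\Delta=4\delta+C_\delta\,r/(1+\gamma_1)$, and $C_\delta$ depends only on $\delta$. If $a=0$ and $\gamma_1$ is sufficiently large in terms of $\delta,r,s$, the periodic orbit is orbitally asymptotically stable.
\end{theorem}

\begin{proof}
\textbf{(i) The constants.} Put
\[
\omega=\frac{2(1+\gamma_1)}s,\qquad \tau=\frac s2+\delta,\qquad R=\Big(\frac\tau{\gamma_2\omega}\Big)^{1/2},\qquad \beta=1+ia\omega,\qquad X_0=1-\frac i\omega .
\]
Then $\omega\ge2$, and \eqref{rs} gives $a\omega^2\le1$ and $R\ge(1+\gamma_1)/r$. Define $d\in\R$, $c\in\C$ and $k_0\in\R$ by
\begin{equation}\label{coef}
d\Big(1+\frac{a-a^2}{|\beta|^2}\Big)=\tau+\gamma_1\frac{\omega^{-1}-a\omega}{|\beta|^2},\qquad
cR=\frac{d\beta/\omega-\gamma_1\bar\beta}{|\beta|^2},\qquad k_0=-\frac{\ip{X_0}{c}}R .
\end{equation}
It follows that $0<d\le\tau+\gamma_1/\omega\le s+\delta$, that $|c|\le(1+\gamma_1)/R\le r$, and that $|k_0|\le2/R$.

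\medskip
\textbf{(ii) The function.} Let $\chi$ be given by Lemma \ref{cut} on $\C$, with tolerance $\delta$ and $\varrho=2$. Fix two piecewise polynomial $C^2$ functions $\vartheta$ and $W$ with compact support in $(0,\infty)$, independent of all parameters. We require $0\le\vartheta\le1$, $\vartheta=1$ on $[\frac12,2]$, $W'(1)=0<W''(1)$, and that the Hessian of $y\mapsto W(|y|)$ has norm at most $1$. Set
\begin{gather*}
H_0=\ip x{cy}+\frac{k_0}2|y|^2,\qquad H_1=\frac d2\,\chi(x)\,\vartheta\Big(\frac{|y|}R\Big)\re\Big(i\bar x^2\frac{y^2}{|y|^2}\Big),\qquad H_2=\delta R^2W\Big(\frac{|y|}R\Big),\\
H=H_1+H_2+\tilde\chi H_0+(1-\tilde\chi)\frac\delta4\|z\|^2 .
\end{gather*}
Here $\tilde\chi$ is a cutoff on $\C^2$ from Lemma \ref{cut} that equals $1$ on
\[
U:=\{(x,y):|x|<2,\ R/2<|y|<2R\}.
\]
Its tolerance is chosen so small that the Hessian of the sum of the last two terms of $H$ differs from $\tilde\chi\nabla^2H_0$ by at most $\delta$.

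The function $H$ is coercive, semi-algebraic and $C^2$. For fixed $y$, $H_1$ is $\chi$ times a quadratic form whose Hessian has norm at most $d$. Hence $\|\nabla^2_{xx}H_1\|\le(1+\delta)d\le s+3\delta$. Moreover, $H_1/d$ is a compactly supported function of $(x,y/R)$ that depends only on $\delta$. So the other blocks of $\nabla^2H_1$ are bounded by $C_\delta/R$. Adding the contributions and enlarging $C_\delta$ gives \eqref{blocks}.

\medskip
\textbf{(iii) The orbit.} We claim that
\[
x(t)=-\frac i\omega\exp(i\omega t),\qquad y(t)=R\exp(i\omega t)
\]
solves \eqref{smooth}. Since $H$ is invariant under simultaneous rotations of $x$ and $y$, it suffices to check this at $t=0$. At that time $\dot x=1$ and $\dot y=i\omega R$, and the gradients are evaluated at $(-i/\omega,\beta R)$ and $(X_0,R)$. Both points lie in $U$, where
\[
\nabla_xH(x,y)=cy+id\,\bar x\,y^2/|y|^2 .
\]
The first equation reads $c\beta R-d\beta^2/(\omega|\beta|^2)=-\gamma_1$, which is the definition of $c$.

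The second equation reads $\nabla_yH(X_0,R)=-i\gamma_2\omega R$. Its real part is $\ip{X_0}c+k_0R=0$, which is the definition of $k_0$. Rotation invariance gives $\ip{\nabla_xH}{ix}+\ip{\nabla_yH}{iy}=0$, so its imaginary part is equivalent to $\ip{\nabla_xH(X_0,R)}{iX_0}=\gamma_2\omega R^2=\tau$. Since $iX_0=\omega^{-1}+i$, we indeed have
\begin{align*}
\ip{cR+id\bar X_0}{iX_0}&=\frac{d(\omega^{-2}+a)-\gamma_1(\omega^{-1}-a\omega)}{|\beta|^2}+d(1-\omega^{-2})\\
&=d\Big(1+\frac{a-a^2}{|\beta|^2}\Big)-\gamma_1\frac{\omega^{-1}-a\omega}{|\beta|^2}=\tau .
\end{align*}

\textbf{(iv) Stability.} Let $a=0$. Then $c$ is real, $cR=d/\omega-\gamma_1$ and $d=\tau+\gamma_1/\omega$. Write $y=\rho\exp(i\phi)$ and $x=(\zeta_1+i\zeta_2)\exp(i\phi)$. On $U$,
\[
H=c\rho\zeta_1+d\zeta_1\zeta_2+K(\rho),\qquad K(\rho)=\tfrac12k_0\rho^2+\delta R^2W(\rho/R).
\]
In the rotating frame, $\dot x$ has components $p_1=-(c\rho+d\zeta_2)/\gamma_1$ and $p_2=-d\zeta_1/\gamma_1$. Put $X_j=\zeta_j+p_j$ for $j=1,2$. Near the orbit, \eqref{smooth} becomes
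\begin{gather*}
\dot\zeta_1=p_1+\dot\phi\,\zeta_2,\qquad\dot\zeta_2=p_2-\dot\phi\,\zeta_1,\qquad\gamma_2\dot\rho=-cX_1-K'(\rho),\\
\gamma_2\rho^2\dot\phi=T:=-c\rho X_2+d\,(X_1^2-X_2^2).
\end{gather*}
This is an autonomous system for $(\zeta_1,\zeta_2,\rho)$. The orbit corresponds to its equilibrium $(0,-1/\omega,R)$, where $(X_1,X_2)=(1,-1/\omega)$ and $T=\tau$.

Let $\gamma_1\to\infty$ with $\delta,r,s$ fixed. The following estimates are uniform in $\gamma_2$ subject to \eqref{rs}. At the equilibrium,
\[
\partial_{\zeta_1}T=d+o(1),\qquad\partial_{\zeta_2}T=\gamma_1+o(1),\qquad\partial_\rho T=O(1/\gamma_1),\qquad K''(R)\to\delta W''(1)>0 .
\]
Hence the Jacobian has the form
\[
\begin{pmatrix}-\alpha&\beta_1&\ve_1\\-\beta_2&0&0\\Mc_1&M\ve_2&-M\end{pmatrix},\qquad
\alpha=\frac d\tau+o(1),\quad\beta_1=\omega-\frac{\gamma_1}\tau+o(1),\quad\beta_2=\omega+o(1),
\]
with $M=(K''(R)-c^2/\gamma_1)/\gamma_2>0$, $c_1=O(1)$ and $\ve_1,\ve_2=O(1/\gamma_1)$. We have $\alpha\to(s+\delta)/\tau\in(1,2)$. Since $\tau>s/2$, both $\beta_1$ and $\beta_2$ are positive and of order $\gamma_1$. Every eigenvalue $\Lambda$ satisfies
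\[
(\Lambda+M)(\Lambda^2+\alpha\Lambda+\beta_1\beta_2)=M\ve_1(c_1\Lambda-\beta_2\ve_2).
\]
Suppose that $\re\Lambda\ge0$. Then $|\Lambda+M|\ge M$. For $|\Lambda|\ge1$ the quadratic factor has modulus at least $|\Lambda|$, because $\re(\Lambda+\alpha+\beta_1\beta_2/\Lambda)\ge\alpha$. For $|\Lambda|\le1$ its modulus is at least $\beta_1\beta_2-3\ge1$. So the left-hand side has modulus at least $M\max\{1,|\Lambda|\}$, whereas the right-hand side is $O(1/\gamma_1)$ times this number. For large $\gamma_1$ this is impossible, and the equilibrium is asymptotically stable.
\end{proof}

\subsection{The admissible stepsizes}

We can now match the two sides. Recall the definition \eqref{Theta} of $\Theta$.

\begin{theorem}\label{main}
There is an absolute constant $c_0>0$ such that the following statements hold for all $\lambda,\mu\in[0,1]$ and $\gamma_1,\gamma_2>0$.
\begin{enumerate}
\item If $\gamma_1\gamma_2>8\Theta$, the parameters are admissible. Under Assumption \ref{A}, trajectories then exist and are unique, and the bounded ones satisfy (a)--(c) of Lemma \ref{crit}.
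\item If $\gamma_1\gamma_2<c_0\Theta$, there is a periodic example with $L$-smooth $H$ and $n+m\le6$.
\end{enumerate}
\end{theorem}

\begin{proof}
By symmetry we may assume $a\le b$.

1. If $\gamma_1\le2b$, then $\Theta\ge ab+b^2/9$. Thus $(a+b)^2\le3ab+b^2\le9\Theta$, and \eqref{P} holds. If $\gamma_1>2b$, then $\nu\le\frac12$ and $\nu k\le b^2/\gamma_1\le\frac32b^2/(b+\gamma_1)$. The lower bound for $\gamma_1\gamma_2$ in \eqref{Cc} is then at most
\[
\tfrac32ak+\big(\nu k+\tfrac{11}4a\big)^2\le(\nu k)^2+8a(k+a)\le8\Theta .
\]
In both cases Theorems \ref{exist} and \ref{conv} apply.

2. The hypothesis implies $b>0$. By Example \ref{chatter} we may assume $ab\le\gamma_1\gamma_2$. The first and third terms of $\Theta$ are then each at most $\gamma_1\gamma_2$. Take $c_0\le1/16$ and rescale to $b=1$. We obtain
\[
a\le\gamma_1\gamma_2\le\frac{2c_0}{(1+\gamma_1)^2}.
\]
If $\gamma_1\le\gamma_*:=\gamma_*(1/2)$, Theorem \ref{long} applies. Otherwise
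\[
\gamma_2(1+\gamma_1)^3\le2c_0(1+1/\gamma_*),\qquad a(1+\gamma_1)^2\le2c_0 .
\]
In Theorem \ref{short} take $\delta=1/16$ and $r=s=1/(4+4C_\delta)$. Then \eqref{blocks} gives $\|\nabla^2H\|\le2r+2\Delta\le1$. Condition \eqref{rs} holds once the absolute constant $c_0$ is small enough.
\end{proof}

At the ends of the range of $\gamma_1$, the same arguments give the constants.

\begin{theorem}\label{const}
Let $\mu=1$ and $\lambda<1$, so that $\Theta=b^4/(b+\gamma_1)^2$. For every $\ve\in(0,1)$ there is $M_\ve>1$ such that the following statements hold whenever $\gamma_1/b\notin[1/M_\ve,M_\ve]$.
\begin{enumerate}
\item If $4\gamma_1\gamma_2\ge(1+\ve)\Theta$, the parameters are admissible.
\item If $4\gamma_1\gamma_2\le(1-\ve)\Theta$, there is a periodic example with $f=g=0$ and blockwise $L$-smooth $H$.
\item In statement 2, $H$ can be chosen $L$-smooth if $\gamma_1<b/M_\ve$ or if $27\gamma_1\gamma_2\le(1-\ve)\Theta$.
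\end{enumerate}
For $\gamma_1>M_\ve b$, the periodic orbits in statements 2 and 3 attract an open set of starting points.
\end{theorem}

\begin{proof}
Statement 1 follows from \eqref{P} for small $\gamma_1/b$ and from \eqref{cubic} for large $\gamma_1/b$. For the other statements we rescale to $b=1$. If $\gamma_1$ is small, they follow from Theorem \ref{long}, since $\Theta\le1$.

If $\gamma_1$ is large, we use Theorem \ref{short}, which also gives the stability. For statement 2, choose $r=s<1$ with $r^4>1-\ve$, and then $\delta$ with $r+4\delta<1$. For large $\gamma_1$, condition \eqref{rs} holds and the three bounds in \eqref{blocks} are at most $1$.

For statement 3, note that \eqref{blocks} implies
\[
\|\nabla^2H\|\le\left\|\begin{pmatrix}s&r\\r&0\end{pmatrix}\right\|+2\Delta .
\]
The norm on the right is below $1$ when $s+r^2<1$, and the supremum of $r^2s^2$ under this constraint is $4/27$. Choose such $r,s$ with $r^2s^2>\frac4{27}(1-\ve)$, then $\delta$ small, and finally $\gamma_1$ large.
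\end{proof}

\begin{remark}
Let $\lambda\le\mu<1$ be fixed. As $\gamma_1\to\infty$, the lower bound for $\gamma_1\gamma_2$ in \eqref{Cc} tends to $ab$. In view of Example \ref{chatter}, the critical value of $\gamma_1\gamma_2$ therefore tends to $(1-\lambda)(1-\mu)$, both for $L$-smooth and for blockwise $L$-smooth couplings.
\end{remark}

\begin{remark}
For intermediate $\gamma_1$ we have located the boundary only up to a constant factor. Over $L$-smooth couplings, Theorem \ref{const} places the asymptotic critical value of $\gamma_1^3\gamma_2/b^4$ between $1/27$ and $1/4$ without identifying it. Our convergence results do not cover nonconvex $f,g$, which \cite{BK} treats under an a priori regularity assumption on the trajectory. The periodic examples belong to that larger class of problems as well.
\end{remark}

\section{Quadratic coupling functions}\label{s6}

The experiments in \cite{BK} use $\mu=1$ and quadratic $H$. In this setting the cubic restriction disappears, and for convex $H$ the boundary can be found exactly.

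\begin{theorem}\label{quad}
Let $\mu=1$.
\begin{enumerate}
\item Let Assumption \ref{A} hold with $H$ quadratic and $L$-smooth. Suppose that $\gamma_1>1-\lambda$, or that $H$ is convex and $\sqrt{\gamma_1}+\sqrt{\gamma_2}>\sqrt{1-\lambda}$. Then every bounded trajectory satisfies (a)--(c) of Lemma \ref{crit}.
\item If $\sqrt{\gamma_1}+\sqrt{\gamma_2}<\sqrt{1-\lambda}$, there is a strongly convex $L$-smooth quadratic form $H$ on $\R\times\R$ such that, with $f=g=0$, every nonzero trajectory is periodic and nonconstant.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\nabla^2H=\left(\begin{smallmatrix}A_1&B\\B^T&A_2\end{smallmatrix}\right)$ and $\sigma=\sqrt{\gamma_1}+\sqrt{\gamma_2}$.

1. Since $a=0$, we have $p_0=p$, $e=0$ and $\dot X=p+\kappa\dot p$ in \eqref{id}. So $E:=E_\kappa-\frac{\kappa^2}2\ip{A_1p}p$ satisfies the second condition in \eqref{ED}, and $\dot E+D=-J$ with
\[
J=\gamma_1P^2+\gamma_2Q^2+\big\langle(\nabla^2H)(p,0),\ (-\kappa p,(b-\kappa)q)\big\rangle .
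\]
It suffices to find $\kappa\le1$ for which the quadratic form $J$ is positive definite. If $\gamma_1>b$, the choice $\kappa=b$ gives $J\ge(\gamma_1-b)P^2+\gamma_2Q^2$.

Otherwise $H$ is convex, so $\|\nabla^2H-\frac12I\|\le\frac12$. The choice $\kappa=\gamma_1-\gamma_2<b$ gives
\[
2J\ge\big[(\gamma_1+\gamma_2)P^2+2\gamma_2Q^2\big]-P\sqrt{\kappa^2P^2+(b-\kappa)^2Q^2}.
\]
The difference of the squares of the two terms on the right is
\[
4\big(\sqrt{\gamma_1\gamma_2}\,P^2-\gamma_2Q^2\big)^2+\big(4\gamma_2\sigma^2-(b-\kappa)^2\big)P^2Q^2 .
\]
It is positive for $(P,Q)\ne(0,0)$, because $0<b-\kappa<\sigma^2-\kappa=2\sqrt{\gamma_2}\,\sigma$.

2. For $n=m=1$ and $f=g=0$, the system is
\[
\dot z=-\begin{pmatrix}\gamma_1&0\\bB&\gamma_2\end{pmatrix}^{-1}(\nabla^2H)\,z .
\]
Its matrix has trace $(bB^2-\gamma_2A_1-\gamma_1A_2)/(\gamma_1\gamma_2)$, which is negative for $\nabla^2H=I$. Now take the orthogonal projection with $A_j=\sqrt{\gamma_j}/\sigma$ and $B^2=A_1A_2$. For it the numerator equals $A_1A_2(b-\sigma^2)>0$. So the trace vanishes at an interior point of the segment joining these two Hessians. At that point $\nabla^2H$ is positive definite and has norm at most $1$. The matrix of the system then has zero trace and positive determinant, so the origin is a centre.
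\end{proof}

\begin{example}
The first experiment in \cite{BK} concerns $\Psi(x,y)=|x|+|y|+(1-x-y)^2$, for which $L=4$. It uses the parameters $c_j=\gamma_jL$. By Theorem \ref{quad}, bounded trajectories converge if
\[
\sqrt{c_1}+\sqrt{c_2}>2\sqrt{1-\lambda}.
\]
For $c_1=c_2=c$ this reads $c>1-\lambda$. The two runs reported there as periodic have $(c,\lambda)=(0.5,0.2)$ and $(0.9,0.05)$, and both violate this inequality.
\end{example}

\begin{thebibliography}{99}
\bibitem{ALM} D. Azagra, E. Le Gruyer, C. Mudarra, \emph{Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of $1$-jets in Hilbert and superreflexive spaces}, Journal of Functional Analysis 274, 3003--3032 (2018)
\bibitem{ALM2} D. Azagra, E. Le Gruyer, C. Mudarra, \emph{Kirszbraun's theorem via an explicit formula}, Canadian Mathematical Bulletin 64, 142--153 (2021)
\bibitem{B} J. Bolte, \emph{Continuous gradient projection method in Hilbert spaces}, Journal of Optimization Theory and Applications 119, 235--259 (2003)
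\bibitem{BST} J. Bolte, S. Sabach, M. Teboulle, \emph{Proximal alternating linearized minimization for nonconvex and nonsmooth problems}, Mathematical Programming 146, 459--494 (2014)
\bibitem{BC} R.I. Bo\c t, E.R. Csetnek, \emph{A forward-backward dynamical approach to the minimization of the sum of a nonsmooth convex with a smooth nonconvex function}, ESAIM: Control, Optimisation and Calculus of Variations 24, 463--477 (2018)
\bibitem{BK} R.I. Bo\c t, L. Kanzler, \emph{A forward-backward dynamical approach for nonsmooth problems with block structure coupled by a smooth function}, arXiv:2001.10051 (2020)
\bibitem{GDB} A. Gokhale, A. Davydov, F. Bullo, \emph{Proximal gradient dynamics: monotonicity, exponential convergence, and applications}, arXiv:2409.10664 (2024)
\bibitem{GTD} B. Goujaud, A. Taylor, A. Dieuleveut, \emph{Provable non-accelerations of the heavy-ball method}, arXiv:2307.11291 (2023)
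\bibitem{HJ} S. Hassan-Moghaddam, M.R. Jovanovi\'c, \emph{Proximal gradient flow and Douglas-Rachford splitting dynamics: global exponential stability via integral quadratic constraints}, Automatica 123, 109311 (2021)
\bibitem{LG} E. Le Gruyer, \emph{Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space}, Geometric and Functional Analysis 19, 1101--1118 (2009)
\bibitem{TSP} A. Themelis, L. Stella, P. Patrinos, \emph{Forward-backward envelope for the sum of two nonconvex functions: further properties and nonmonotone linesearch algorithms}, SIAM Journal on Optimization 28, 2274--2303 (2018)
\bibitem{We} J.C. Wells, \emph{Differentiable functions on Banach spaces with Lipschitz derivatives}, Journal of Differential Geometry 8, 135--152 (1973)
\end{thebibliography}

\end{document}
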